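\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Prb}{\operatorname{\mathbf{Pr}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lap}{\textsf{LAP}}
\newcommand{\la}{\textsf{LA}}
\newcommand{\M}{\mathsf{M}}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1:} }{\qed\par\medskip}

\begin{document}

\title{Lookahead Auctions with Pooling: A Short Proof of the $4/7$ Bound for Independent Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Lookahead Auctions with Pooling}
\institute{}
\maketitle

\begin{abstract}
A lookahead auction with pooling (\lap) sells one item by raising a common price, possibly in jumps, and making a personalized offer to the last remaining bidder. Feldman, Gravin, Tang and Wald proved that \lap\ earns at least $4/7$ of the optimal revenue for any number of bidders with independent, continuously distributed, bounded values. We give a short proof of this theorem under the same assumptions. One jump earns as much as any two prices offered to the last two bidders in random order, and one explicit threshold compares those prices with the optimum. The proof treats regular and irregular distributions together, and uses no virtual values, ironing or ex-ante program. For two bidders in this model it gives the ratio $2/3$, which we show is tight.

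\keywords{Auction Design \and Revenue Maximization \and Lookahead Auctions.}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A seller who has one item and faces bidders with independent values maximizes her revenue by running Myerson's auction~\cite{Myerson81}. That auction ranks the bids through a different function for each bidder, so a low bid may beat a high one. It is natural to ask how much revenue remains if all bidders must compete against the same ascending price.

\paragraph{Lookahead auctions.}
Ronen's \emph{lookahead auction} (\la) raises a common price until one bidder is left, and then makes her the best take-it-or-leave-it offer~\cite{Ronen01}. It guarantees half of the optimal revenue. Feldman, Gravin, Tang and Wald~\cite{FGTW22} introduced \emph{lookahead with pooling} (\lap), in which the price may also jump over an interval of values. Their main theorem is that jumps raise the guarantee to $4/7$ for independent bidders.

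Their proof uses virtual values to pass to the top two bidders, solves an ex-ante relaxation, and builds three mechanisms from the solution. This leaves an inequality in four variables, which takes two lemmas with deformation arguments and two cases each. Irregular distributions need a further argument on ironed revenue curves. We replace these steps by a comparison with posted prices, which the next example illustrates.

\begin{example}
Let $v_A$ be uniform on $[10,11]$. Let $v_B$ be uniform on $[11,12]$ with probability $0.9$, and uniform on $[110,111]$ otherwise. \la\ can sell only to $B$, and earns $11$. Now post the price $10$ to $A$ and $110$ to $B$. This earns $10$ if $A$ is asked first and $20$ if $B$ is asked first, hence $15$ in random order. A jump from $10$ to $110$ earns the same. With probability $0.9$ both bidders leave, and the item is sold for $10$. Otherwise $B$ survives, and pays $10$ or $110$ with equal probability. The revenue is $0.9\cdot 10+0.1\cdot 60=15$.
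\end{example}

\subsection{Our Results}

Our main contribution is a new proof of the following theorem of~\cite{FGTW22}.

\medskip
\noindent\textbf{Theorem:} For any number of bidders whose values are drawn independently from continuous distributions on a bounded interval, some \lap\ auction earns at least $\frac47$ of the optimal revenue.
\medskip

The proof follows a single quantity. Let $v$ be the third highest value, and let $L$ be the best revenue from offering two prices, each at least $v$, to the top two bidders in random order. A \lap\ auction with one jump earns at least $L$. On the other hand, for every $t\ge v$, the optimal revenue is at most $t$ plus the monopoly profits from the two bidders when a sale costs $t$. For $t=\max\{v,\frac34L\}$, a few lines of algebra bound this sum by $\frac74L$. The only outside result we use is Myerson's characterization of truthfulness for one bidder.

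The same calculation, together with a matching instance, settles the case of two bidders.

\medskip
\noindent\textbf{Theorem:} For two bidders in the same model, the worst-case ratio between the best \lap\ revenue and the optimal revenue is exactly $\frac23$.

\subsection{Related Work}
\label{sec:related}

The closest work is that of Feldman, Gravin, Tang and Wald~\cite{FGTW22}, which contains the only earlier proof of the $4/7$ bound that we know. We keep their idea of waiting until two bidders remain. Our one-jump auction and its revenue bound (Lemma~\ref{lem:pool}, proved here in full) are their first mechanism and its bound, taken at arbitrary prices. The bounds for their other two mechanisms turn out to be boundary values of the same formula. What is new is the comparison with the optimum through a threshold read off from $L$ (Lemma~\ref{lem:threshold}). For two bidders, the guarantee of $2/3$ is implicit in their calculations (see their Lemma~2 and Section~3.1). Their Example~1 gives an upper bound of $3/4$, and our tight instance is a variant of it.

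Conditioning on the values of the low bidders goes back to Ronen~\cite{Ronen01}. Dobzinski, Fu and Kleinberg~\cite{DFK11} and Chen, Hu, Lu and Wang~\cite{CHLW11} use it to analyze the $k$-lookahead auction, which may run any truthful mechanism on the top $k$ bidders, under correlated values. The analysis in~\cite{DFK11} already falls back on a sale to a random top bidder at the $(k+1)$-st highest value.

Bounding an optimum by a threshold plus the surpluses above it is a standard device from prophet inequalities; see Samuel-Cahn~\cite{SamuelCahn84}. For revenue, it is the Lagrangian form of the ex-ante relaxation used by Chawla, Hartline, Malec and Sivan~\cite{CHMS10} and by Alaei~\cite{Alaei14}. Thresholds under random arrival order are the subject of the prophet secretary problem of Esfandiari, Hajiaghayi, Liaghat and Monemizadeh~\cite{EHLM17}.

\section{Preliminaries}
\label{sec:prelim}

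One item is for sale to $n\ge2$ bidders. (With one bidder, \la\ posts the best price, which is optimal.) As in~\cite{FGTW22}, the values $v_i\sim F_i$ are independent, and each $F_i$ is a known continuous distribution on a bounded interval $[0,H]$. Of continuity we use only the absence of atoms. The distributions need not be identical or regular.

A mechanism maps bids to winning probabilities $x_i\ge0$, with $\sum_i x_i\le1$, and expected payments $p_i$. It is \emph{dominant-strategy incentive compatible} (DSIC) if bidding $v_i$ maximizes $v_ix_i-p_i$ whatever the others bid. It is \emph{individually rational} (IR) if a truthful bidder always has $p_i\le v_ix_i$. We write $\opt$ for the supremum of $\E[\sum_i p_i]$ over DSIC and IR mechanisms.

\paragraph{Myerson's Lemma.}
Fix a DSIC and IR mechanism, a bidder, and the bids of the others. Let $x(w)$ and $p(w)$ be her allocation and payment when she bids $w$. By Myerson~\cite{Myerson81}, $x$ is non-decreasing and $p(w)=p(0)+w\,x(w)-\int_0^w x(z)\,\dd z$, where $p(0)\le0$ by IR. A well-known consequence~\cite{Myerson81,RZ83} is that a posted price is optimal even if a sale costs the seller $t\in[0,H]$: for $w$ drawn from any continuous distribution on $[0,H]$,
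\begin{equation}
\label{eq:posted}
\E[\,p(w)-t\,x(w)\,]\ \le\ \max_{z\in[t,H]}\ (z-t)\Prb[w\ge z].
\end{equation}
To see this, take the measure $\mu$ on $[0,H]$, of mass at most $1$, with $\mu([0,w])=x(w)$ for all but countably many $w$. For those $w$, the payment formula gives $p(w)-t\,x(w)\le\int_{[0,w]}(z-t)\,\dd\mu(z)$. So the left side of~\eqref{eq:posted} is at most $\int(z-t)\Prb[w\ge z]\,\dd\mu(z)$, and the points $z<t$ contribute nothing positive.

\paragraph{Lookahead Auctions.}
Let $r_i(c)$ be a price $r\in[c,H]$ that maximizes $r\Prb[v_i\ge r]$. This is the best offer to bidder $i$ given that $v_i\ge c$. We state the definition of \lap\ in the random-price form given in~\cite[Definition~2 and its footnote]{FGTW22}.

\begin{definition}[\lap]
The seller raises a common cutoff $c$ from $0$, continuously or in jumps, as long as at least two bidders are active. Her moves may depend on who has left and when. In a continuous phase, a bidder leaves when $c$ reaches her value. In a jump from $c^o$ to $c^+$, all active bidders with values below $c^+$ leave. The auction ends as follows.
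\begin{itemize}
\item If a single bidder $i$ remains in a continuous phase, she is offered the price $r_i(c)$.
\item If no bidder survives a jump that began with $k$ active bidders, a uniformly random one of these $k$ bidders buys the item for $c^o$.
\item If a single bidder $i$ survives such a jump, she is offered the price $c^o$ with probability $1/k$, and the price $r_i(c^+)$ otherwise.
\end{itemize}
\end{definition}

Ties have probability zero, and we ignore them when computing revenue. Every \lap\ auction is DSIC and IR~\cite[Theorem~1]{FGTW22}; Appendix~\ref{sec:truthful} recalls the reason.

\section{\lap\ for Independent Valuations}
\label{sec:lap}

\begin{theorem}[Feldman, Gravin, Tang and Wald~\cite{FGTW22}]
\label{thm:main}
For any number of bidders with independent, continuously distributed values in $[0,H]$, some \lap\ auction has expected revenue at least $\frac47\opt$.
\end{theorem}

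Raise the cutoff continuously until two bidders remain. Call them $A$ and $B$, in the order of their indices, and let $v$ be the current cutoff. Thus $v$ is the third highest value, or $0$ if $n=2$.

\emph{Throughout this section we condition on the pair $\{A,B\}$ and on the values of all other bidders.} Once those values are fixed, $A$ and $B$ are the top two exactly when $v_A>v$ and $v_B>v$. Hence $v_A$ and $v_B$ remain independent, and each follows its prior conditioned on exceeding $v$.

For prices $a,b\in[v,H]$, write $\alpha=\Prb[v_A\ge a]$ and $\beta=\Prb[v_B\ge b]$, and define
\begin{equation}
\label{eq:R}
R(a,b)=a\alpha\Bigl(1-\frac\beta2\Bigr)+b\beta\Bigl(1-\frac\alpha2\Bigr),
\qquad
L=\max_{a,b\in[v,H]}R(a,b).
\end{equation}
The maximum exists because $R$ is continuous. Note that $R(a,b)$ is the revenue from offering $a$ to $A$ and $b$ to $B$ in uniformly random order, so $0\le L\le H$.

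Let $\M(a,b)$ be the following way to finish the \lap\ auction: raise the cutoff continuously, except for one jump from $\min\{a,b\}$ to $\max\{a,b\}$. There is no jump if $a=b$.

\begin{lemma}
\label{lem:pool}
For all $a,b\in[v,H]$, the expected revenue of $\M(a,b)$ is at least $R(a,b)$.
\end{lemma}

\begin{lemma}
\label{lem:threshold}
Let $t=\max\{v,\frac34L\}$. For all $a,b\in[v,H]$,
\[
t+(a-t)\alpha+(b-t)\beta\ \le\ \tfrac74L.
\]
\end{lemma}

We derive the theorem before proving the two lemmas.

\begin{proofof}{Theorem~\ref{thm:main}}
The function $R$ depends only on $A$, $B$ and $v$, which the seller has observed. She finishes the auction by running $\M$ at a maximizer of $R$, say the lexicographically first. By Lemma~\ref{lem:pool}, she earns at least $L$.

Now consider any DSIC and IR mechanism for all $n$ bidders, and any $t\in[v,H]$. Each bidder $i\notin\{A,B\}$ has $p_i\le v_ix_i\le t\,x_i$. Since $\sum_i x_i\le1$,
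\[
\sum_i p_i\ \le\ t+(p_A-t\,x_A)+(p_B-t\,x_B).
\]
Let $a\in[t,H]$ maximize $(a-t)\alpha$, and let $b\in[t,H]$ maximize $(b-t)\beta$. Fixing $v_B$ does not change the distribution of $v_A$, so~\eqref{eq:posted} gives $\E[p_A-t\,x_A]\le(a-t)\alpha$. The same argument applies to $B$, and therefore
\begin{equation}
\label{eq:upper}
\E\Bigl[\sum_i p_i\Bigr]\ \le\ t+(a-t)\alpha+(b-t)\beta .
\end{equation}
With $t$ as in Lemma~\ref{lem:threshold}, the right side is at most $\frac74L$. Averaging over the pair $\{A,B\}$ and the other bidders' values completes the proof.
\end{proofof}

\begin{remark}
An ex-ante program prescribes a probability of sale for each bidder. For an irregular distribution, the best way to meet it may be a lottery over prices, and this is where ironing enters. We prescribe the cost $t$ instead, and then a single price is optimal for every distribution. The resulting prices may have $\alpha+\beta>1$, which Lemma~\ref{lem:threshold} allows.
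\end{remark}

\begin{proofof}{Lemma~\ref{lem:pool}}
By symmetry, assume $a\le b$. If $i$ is the sole survivor and $c$ is the final cutoff, then $v_i$ follows $F_i$ conditioned on $v_i\ge c$, for which $r_i(c)$ is the best offer. So the expected revenue does not increase if we replace $r_A(c)$ by $\max\{a,c\}$ and $r_B(c)$ by $\max\{b,c\}$. After this change, if both bidders reach the cutoff $a$, no offer exceeds the final cutoff, and the item is sold for at least $a$. Consider three disjoint events.
\begin{itemize}
\item $v_A\ge a$ and $v_B<b$. Either both bidders reach $a$, or $B$ leaves earlier and $A$ buys for $a$. The revenue is at least $a$.
\item $v_A<a$ and $v_B\ge b$. Then $A$ leaves before the cutoff $a$, and $B$ buys for $b$.
\item $v_A\ge a$ and $v_B\ge b$. Either $A$ leaves in the jump and $B$ pays $\frac{a+b}2$ on average, or both bidders reach $b$ and the item is sold for at least $b\ge\frac{a+b}2$.
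\end{itemize}
The total is at least $a\alpha(1-\beta)+b\beta(1-\alpha)+\frac{a+b}2\alpha\beta=R(a,b)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:threshold}}
Suppose first that $t=v\ge\frac34L$. The price $v$ is always accepted, so $L\ge R(a,v)=v+\frac12(a-v)\alpha$, and likewise $L\ge v+\frac12(b-v)\beta$. Hence
\[
v+(a-v)\alpha+(b-v)\beta\ \le\ v+4(L-v)\ =\ 4L-3v\ \le\ \tfrac74L .
\]
Suppose now that $t=\frac34L$. The price $H$ is accepted with probability zero, so $L\ge R(a,H)=a\alpha$, and likewise $L\ge b\beta$. Hence
\begin{equation}
\label{eq:half}
\Bigl(a-\frac L2\Bigr)\alpha+\Bigl(b-\frac L2\Bigr)\beta
\ \le\ \Bigl(a-\frac{b\beta}2\Bigr)\alpha+\Bigl(b-\frac{a\alpha}2\Bigr)\beta
\ =\ R(a,b)\ \le\ L .
\end{equation}
Since $t\ge\frac L2$, we get $t+(a-t)\alpha+(b-t)\beta\le t+L=\frac74L$.
\end{proofof}

\section{\lap\ for Two Bidders}
\label{sec:two}

With two bidders we may use a lower threshold, and the resulting bound is tight. This section is not needed for Theorem~\ref{thm:main}.

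\begin{theorem}
\label{thm:two}
For two bidders with independent, continuously distributed, bounded values, some \lap\ auction has expected revenue at least $\frac23\opt$. No larger constant holds for all such instances.
\end{theorem}

\begin{proof}
Here $v=0$, so we may take $t=\frac L2$ in~\eqref{eq:upper}. The derivation of~\eqref{eq:half} does not involve $t$, and the two inequalities give $\opt\le\frac32L$. The guarantee follows from Lemma~\ref{lem:pool}.

For tightness, fix $0<\eps<\frac12$. Let $v_1$ be uniform on $[1-\eps,1]$. Let $v_2$ be uniform on $[1,2]$ with probability $1-\eps$, and uniform on $[\frac2\eps-1,\frac2\eps]$ otherwise. Offering $\frac2\eps-1$ to bidder~2, and then $1-\eps$ to bidder~1, shows that
\[
\opt\ \ge\ (2-\eps)+(1-\eps)^2\ \ge\ 3-3\eps .
\]
On the other hand, $r\Prb[v_2\ge r]\le2$ for every price $r$.

Take any \lap\ auction and fix $v_1$. Since $v_2>v_1$, the auction ends with the move in which bidder~1 leaves. Neither this move nor the price $r=r_2(c)$ at the final cutoff $c$ depends on $v_2$. If the move is continuous, the expected revenue is $r\Prb[v_2\ge r]\le2$. If it is a jump from $c^o\le1$, the expected revenue is at most $c^o+\frac12r\Prb[v_2\ge r]\le2$. So the ratio is at most $2/(3-3\eps)$, which tends to $\frac23$ as $\eps\to0$.\qed
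\end{proof}

The best guarantee of \lap\ over all numbers of independent bidders therefore lies between $\frac47$ and $\frac23$. We do not determine it here.

\appendix

\section{Truthfulness of \lap}
\label{sec:truthful}

Fix a bidder $i$ and the bids of her rivals. While $i$ is active, the seller's moves do not depend on her bid. Consider the move in which her last rival would leave if $i$ stayed throughout. If $i$ leaves before this move, she gets nothing and pays nothing.

Define a price as follows. If the move is continuous and ends at $c$, the price is $r_i(c)$. If it is a jump from $c^o$ to $c^+$ that begins with $k$ active bidders, the price is $c^o$ with probability $1/k$, and $r_i(c^+)$ otherwise. In both cases, the outcome for $i$ is distributed as if she bought at this price when her bid is above it, and got nothing when her bid is below it. The price does not depend on her bid, so the auction is DSIC and IR.

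\end{document}
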